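# RANKING WITHOUT DIRECTION RECOVERY: SHARP GUARANTEES FOR POPULATION SCORING OF GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Population scoring detects anomalous graphs by projecting each graph onto a direction estimated from an unlabeled collection. The existing ranking guarantee for the PopGLAD score needs this direction to be accurate in Euclidean norm, which costs order $p^2$ references in $p$ whitened dimensions. We show that order $p$ references suffice. For the same score and assumptions, we prove a two-sided bound whose fluctuation term uses the largest eigenvalue of the reference covariance in place of its trace. The trace only changes the weights of the views, by an explicit amount. We also give a Gaussian formula for the ranking error with a finite-sample remainder. Finally, we prove lower bounds against all ranking rules, including rules that know the normal distribution. For one view and rare anomalies, the score attains the asymptotic minimax error, with its exact constant, over nonparametric classes of both well-separated and overlapping distributions.

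## 1 INTRODUCTION

In graph-level anomaly detection, a detector is fitted on normal graphs and then ranks a collection in which some graphs are anomalous. The collection is itself informative, because a change shared by the anomalies moves its mean.

PopGLAD (Anonymous, 2027) uses this information. In each of several feature views, it projects a query onto the normalized mean displacement of the other graphs, and it then averages the views. Theorem 1 of that paper bounds the probability of misranking an anomalous and a normal query. Its proof bounds the Euclidean error of the estimated direction and multiplies it by the norm of the query.

However, most of that error can be orthogonal to a given query. The experiments of Anonymous (2027) point to this gap. With 128 references, the estimated direction has cosine only 0.21–0.25 with that of the full pool, yet AUROC on SW-620 is about 70%. An analysis of this regime must handle normalizers that are dominated by noise and differ across views and queries. It also raises the question of whether another detector could use the collection better.

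To address both points, we compare the score with an *effective margin*, which normalizes each view by the root mean square length of its reference mean. Our contributions are as follows:

- We prove a two-sided ranking bound for any number of views, under the original assumptions (Theorem 1). Its corollary contains the earlier theorem and lowers the reference size from order $p^2$ to order $p$ in whitened models.
- We determine the error on each instance up to an explicit remainder (Theorem 2). This gives the limiting AUROC of a fused score in a regime where the earlier bound tends to one.
- We show that Theorem 1 has the optimal order among all ranking rules, and we find the exact minimax error for rare anomalies (Theorem 3).

## 2 RELATED WORK

### 2.1 Population Scores and Witness Functions

Blanchard et al. (2010) study novelty detection from normal and unlabeled samples. The numerator of PopGLAD is a mean witness (Gretton et al., 2012; Kübler et al., 2022), and Dorigo (2026) ranks observations by a leave-one-out witness. The closest result to ours is Theorem 1 of Anonymous (2027), restated in Section 3. The score, its representation, and the sampling model come from that paper.

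### 2.2 Mean Classifiers

Balcan & Blum (2006) analyze classification by average similarity by fixing the query and applying scalar concentration. See also van Rooyen et al. (2015). We borrow this conditioning step, which with Bernstein's inequality already handles a single unnormalized witness. For Gaussian mixtures, Ndaoud (2022) finds the sharp error exponent in the isotropic case. Minsker et al. (2021) prove that the supervised averaging classifier is minimax under anisotropic noise, up to constants in the exponent. Our upper bounds cover separately normalized views with query exclusion. Our minimax theorem uses neither labels nor a Gaussian model, and it identifies the limiting error itself.

### 2.3 Minimax Testing and Concentration

Gerber et al. (2023) give upper and lower bounds for testing whether a mixture contains a signal, given samples of both components. Kipnis (2026) discusses exact risk constants in uniformity testing. These results concern a decision about a whole sample, whereas we rank its members. Our hard instances are perturbed histograms, as in Paninski (2008), and their symmetry argument is in the style of Bahadur & Goodman (1952). Norm bounds like our Lemma 1 can also be obtained from inequalities for U-statistics (Giné et al., 2000). We give a direct proof with explicit constants.

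## 3 PROBLEM FORMULATION

We condition on everything fitted from normal graphs. Each view $v$ then has a weight $\theta_v>0$, with $\sum_v\theta_v=1$, and two fixed maps $y_v,b_v$ into a common Euclidean space. In PopGLAD,
$$y_v=\Omega_v^{1/2}P_v(x_v-\widehat\mu_v),\qquad b_v=\Omega_v^{-1/2}(x_v-c_v),$$
where $x_v$ is the feature map, $P_v$ the precision, $\Omega_v$ the calibration covariance, and $\widehat\mu_v,c_v$ the fitted centers. We assume only that $\|y_v\|\le B_v$ and $\|b_v\|\le R_v$ almost surely under both classes.

Draw independently an anomaly $G_1\sim P_1$, a normal graph $G_0\sim P_0$, and $k\ge1$ references $H_j\sim Q_\pi=(1-\pi)P_0+\pi P_1$. For a floor $\tau>0$ and $g_\tau(q)=q/\max(\|q\|,\tau)$, the scores are
$$s(G_c)=\sum_v\theta_v\,b_v(G_c)^\top g_\tau(q_{v,c}),\qquad q_{v,c}=\frac{y_v(G_{1-c})+\sum_{j=1}^k y_v(H_j)}{k+1}.\tag{1}$$
Write $T_k=s(G_1)-s(G_0)$. We study the ranking error $\mathcal E_k=\Pr(T_k\le0)$.

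Let $d_v$ and $\Sigma_v$ be the mean and covariance of $y_v$ under $Q_\pi$, and put
$$\kappa_v=\|d_v\|,\quad \rho_v=\max(\kappa_v,\tau),\quad \sigma_v^2=\operatorname{tr}\Sigma_v,\quad \lambda_v=\|\Sigma_v\|_{\rm op}.$$
With $D_v=b_v(G_1)-b_v(G_0)$ and $M_v=D_v^\top d_v$, the ideal margin is $T_\infty=\sum_v\theta_vM_v/\rho_v$.

For $\xi_v\in(0,1)$, Theorem 1 of Anonymous (2027) states that
$$\mathcal E_k\le\sum_v\xi_v+\Pr\Big\{T_\infty\le2\sum_v\theta_vR_vw_v\Big\},\qquad w_v=\min\Big\{2,\frac{e_v}{\tau},\frac{2e_v}{\rho_v}\Big\},\tag{2}$$
where
$$e_v=\frac{ku_v+2B_v}{k+1},\qquad u_v=\frac1{\sqrt k}\min\Big\{\frac{\sigma_v}{\sqrt{\xi_v}},\ \sigma_v+B_v\sqrt{2\log(1/\xi_v)}\Big\}.$$

## 4 METHODOLOGY

We first identify the margin around which the score concentrates. We then bound the fluctuations and compare the score with arbitrary ranking rules. Proofs are in Appendix A.

### 4.1 The Effective Margin

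The mean of $k$ references has expected squared norm $\kappa_v^2+\sigma_v^2/k$. Accordingly, define
$$\rho_{v,k}=\max\Big\{\tau,\sqrt{\kappa_v^2+\sigma_v^2/k}\Big\},\qquad \widetilde T_k=\sum_v\theta_v\frac{M_v}{\rho_{v,k}}.\tag{3}$$
This is the ideal margin with the weight of view $v$ multiplied by the deterministic factor $\rho_v/\rho_{v,k}$.

### 4.2 Theoretical Analysis

**Theorem 1 (Ranking without direction recovery).** *For $\xi_v\in(0,1)$, set $\ell_v=\log(4/\xi_v)$ and*
$$h_v=8\sqrt{\frac{\lambda_v\ell_v}{k}}+\frac{18B_v\ell_v}{k},\qquad \widetilde\varepsilon_k=\sum_v\frac{\theta_vR_vh_v}{\rho_{v,k}}.$$
*Conditionally on the two queries, $|T_k-\widetilde T_k|\le2\widetilde\varepsilon_k$ with probability at least $1-\sum_v\xi_v$. Consequently,*
$$\Pr(\widetilde T_k\le-2\widetilde\varepsilon_k)-\sum_v\xi_v\ \le\ \mathcal E_k\ \le\ \Pr(\widetilde T_k\le2\widetilde\varepsilon_k)+\sum_v\xi_v.\tag{4}$$

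No lower bound on $\kappa_v$ is required, so the estimated direction may be mostly noise. With one view, $\rho_{v,k}$ cancels, and both the trace and the floor disappear:
$$\mathcal E_k\le\xi+\Pr(M\le2Rh).\tag{5}$$
With several views, we can return to the ideal margin as follows.

**Corollary 1 (Bound using the ideal margin).** *With $(t)_+=\max(t,0)$,*
$$\mathcal E_k\le\sum_v\xi_v+\Pr\Big\{T_\infty\le\sum_v\theta_v\min\Big(2R_vw_v,\ \frac{2R_vh_v}{\rho_{v,k}}+\frac{\sigma_v^2(M_v)_+}{2k\rho_v^3}\Big)\Big\}.\tag{6}$$

The first entry of the minimum ensures that (6) is never worse than (2). The second gives the improvement. Suppose that $R_v,B_v,\sigma_v\asymp\sqrt p$ and that $\lambda_v,\rho_v,M_v$ are of constant order. For $k\ge p$, the threshold falls from order $p/\sqrt k$ to order $\sqrt{p/k}$.

We next compute the error on a given instance. For fixed queries and $H\sim Q_\pi$, let
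$$W=\sum_v\frac{\theta_vD_v^\top(y_v(H)-d_v)}{\rho_{v,k}},\qquad \nu^2=\frac{k\,\mathbb E_HW^2}{(k+1)^2},\qquad \beta=\frac{\mathbb E_H|W|^3}{\sqrt k\,(\mathbb E_HW^2)^{3/2}}.$$
Put $\delta_v=(\sqrt{\lambda_v/k}+B_v/k)/\rho_{v,k}$ and
$$\Gamma=\sum_v\theta_v\sum_{c=0}^1\left[\frac{|b_v(G_c)^\top(y_v(G_{1-c})-d_v)|}{k\rho_{v,k}}+4\delta_v\Big(\frac{|b_v(G_c)^\top d_v|}{\rho_{v,k}}+6R_v\delta_v\Big)\right].$$

**Theorem 2 (Gaussian formula for the ranking error).** *With expectations over the queries,*
$$\big|\mathcal E_k-\mathbb E\,\Phi(-\widetilde T_k/\nu)\big|\le\mathbb E\min\big\{1,\ \beta+2\sqrt{\Gamma/\nu}\big\},\tag{7}$$
*where $\Phi$ is the standard normal CDF. When $\nu=0$, the $\Phi$ term is read as $1/2$ and the minimum as $1$.*

Section 5 gives a model in which this remainder vanishes although the direction is not consistently estimated.

### 4.3 Minimax Optimality

A *ranking rule* receives the references and the two queries in uniformly random order, and must name the anomaly. It may be randomized, and it knows $P_0$, $\pi$, and the feature map. For a class $\mathcal C$ of instances $(P_0,P_1,x)$, define:

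- $\mathcal E_k^*(\mathcal C)$, the infimum over ranking rules of the worst error on $\mathcal C$;
- $\mathcal E_k(\mathcal C)$, the worst error of the score (1) on $\mathcal C$.

The score defines a ranking rule, so $\mathcal E_k^*(\mathcal C)\le\mathcal E_k(\mathcal C)$.

In this subsection, $0<\pi<1$ and there is one view with $b=y=x$ and $\mathbb E_{P_0}x=0$. This is the case of exact centering and $\Omega=P^{-1}$, with $x$ now denoting the transformed feature. The lower bounds carry over to any number of views by repeating this one. We use two classes, each with a tolerance $\eta\in(0,1)$.

**Margin classes.** Fix a random variable $U>0$, the margin profile, and a scale $m>0$. The class $\mathcal M$ contains all instances, in any dimension, with
$$\|x\|\le R,\qquad\|\Sigma\|_{\rm op}\le\lambda,\qquad\Pr(M\le mt)\le\Pr(U\le t)+\eta\quad\text{for all }t\in\mathbb R.$$
For $U\equiv1$, the last condition is $\Pr(M<m)\le\eta$. Set
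$$z=\frac{m\sqrt k}{R\sqrt{2\lambda}}.$$

**Overlapping isotropic classes.** Fix a bounded $Y_0\ge0$ with mean one. Let $Y_1$ be independent of it, with law $t\Pr(Y_0\in dt)$. The class $\mathcal I$ contains all instances in $\mathbb R^p$ with
$$\|x\|^2=p,\qquad\operatorname{Cov}_{P_0}x=I,\qquad\|\Sigma\|_{\rm op}\le1+\eta,$$
for which the laws of $M/\pi$ and $Y_1-Y_0$ are within Lévy distance $\eta$.

**Theorem 3 (Minimax ranking error).** *The following statements hold for any floor $\tau>0$.*

*(a) Let $U\equiv1$ and $\pi\lambda/\eta\le m\le\min(\pi R^2,\lambda/4)$. For every $k\ge1$,*
$$\tfrac18e^{-32z^2}\le\mathcal E_k^*(\mathcal M)\le\mathcal E_k(\mathcal M)\le\eta+4e^{-z^2/150}.$$

*(b) Fix $U$ and $\eta$. Consider any sequence of parameters with $\pi\lambda/m\to0$, $m/\min(\pi R^2,\lambda)\to0$, and $z\to z_0\in(0,\infty)$. Then*
$$\mathbb E\Phi(-z_0U)\le\liminf\mathcal E_k^*(\mathcal M)\le\limsup\mathcal E_k(\mathcal M)\le\mathbb E\Phi(-z_0U)+\eta.$$
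*In particular, both errors converge to $\mathbb E\Phi(-z_0U)$ if $\eta\to0$ sufficiently slowly.*

*(c) Let $\pi\to0$, $p\to\infty$, and $\pi\sqrt{k/(2p)}\to z_0\in(0,\infty)$. If $\eta\to0$ sufficiently slowly, both $\mathcal E_k^*(\mathcal I)$ and $\mathcal E_k(\mathcal I)$ converge to $\mathbb E\Phi(-z_0(Y_1-Y_0))$.*

By (a), the optimal reference size for a target error $\zeta\in[2\eta,1/16]$ has order $\lambda R^2\log(1/\zeta)/m^2$, and Theorem 1 attains it. Bringing the threshold in (2) below the margin $m/\rho$ requires order $\sigma^2R^2/m^2$ references. At a fixed target error, this loses the effective rank $\sigma^2/\lambda$.

Part (b) gives the constant. For $U\equiv1$, fixed $\zeta\in(0,1/2)$, and slowly vanishing $\eta$, the threshold reference size is
$$k^*=(2+o(1))\,\Phi^{-1}(1-\zeta)^2\,\frac{\lambda R^2}{m^2}.\tag{8}$$
A class mean shift of length $r$ has $\mathbb EM=\pi r^2$. Taking $m=\pi r^2$ shows that the $\pi^{-2}$ dependence, which Anonymous (2027) found sufficient, is necessary for every rule on these classes.

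The upper restrictions on $m$ in (a) are needed, up to constants, for the class to be nonempty (Appendix A.5). Some tolerance is also needed: with $\eta=0$, the known support of $x$ under $P_0$ would identify the anomaly.

## 5 EXAMPLES

### 5.1 Setup

We use a bounded analogue of the Gaussian model of Anonymous (2027), with views $s,a$ and $b_v=y_v=x_v$. The structural feature $x_s$ is uniform on $\{-1,1\}^p$ for normal graphs. For anomalies, it is shifted by $\Delta=rp^{-1/2}(1,\dots,1)$. The auxiliary feature $x_a$ is a bounded scalar, independent of $x_s$ given the class, whose class laws do not depend on $p$. Fix $r>0$, $\pi\in(0,1)$, and $\tau\le\pi r$, and write $T_a=M_a/\rho_a$.

### 5.2 Effect of Reference Size

**Proposition 1 (Limiting error of the fused score).** *If $p\to\infty$ and $k/p\to\gamma\in(0,\infty]$, then*
$$\mathcal E_k\to\mathbb E\,\Phi\Big(-\frac{r\chi+(\theta_a/\theta_s)T_a}{\sqrt2}\Big),\qquad\chi=\Big(1+\frac1{\gamma\pi^2r^2}\Big)^{-1/2}.\tag{9}$$
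*If $k=o(p^2)$, the probability on the right of (2) tends to one for every choice of the $\xi_v$.*

The limit strictly decreases in $\gamma$ and equals the ideal error at $\gamma=\infty$. Thus $k\asymp p$ is the correct scale in this model.

### 5.3 Effect of View Fusion

The margin $\widetilde T_k$ cannot be replaced by $T_\infty$ in Theorem 1. Take equal weights, $r>1$, $\pi=r^{-2}$, $\gamma=r^2$, and $\tau\le\pi r/2$, so that $\chi=1/\sqrt2$. Let $x_a=0$ for normal graphs. For anomalies, let it equal $-0.9r$ or $2r$ with equal probability. Then $T_a=x_a(G_1)$.

Let $p\to\infty$ and then $r\to\infty$, with the $\xi_v$ fixed. Since $\lambda_s\le2$ and $\rho_{s,k}\to\sqrt2/r$, the limiting radius $\widetilde\varepsilon_k$ is bounded in $r$. Meanwhile $T_\infty\ge r/20-O_P(1)$, so $\Pr(T_\infty\le2\widetilde\varepsilon_k)\to0$. Yet the error (9) tends to $1/2$, because $1/\sqrt2<0.9$. Reference noise has lowered the structural weight enough to reverse half of the comparisons.

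## 6 CONCLUSION

A finite reference affects population scoring in two ways. The largest covariance eigenvalue controls the random fluctuations, and the trace reweights the views. Separating the two gives a bound of optimal order and a formula for the error. For rare anomalies, the score is exactly asymptotically minimax on the classes of Section 4.3. However, this optimality is proved for one view with exact centering and matched calibration. We do not determine the minimax error for distinct fused views or for margin classes with $m<\pi\lambda/\eta$. All results condition on the fitted normal statistics, and the constants in Theorem 1 are not optimized.

## A THEORETICAL ANALYSIS AND PROOFS

### A.1 Standard Inequalities

We use three known results.

- **Freedman (1975).** Suppose a martingale starts at zero, has increments bounded in absolute value by $b$, and has predictable quadratic variation at most $w$. With probability at least $1-2e^{-\ell}$, its final absolute value is at most $\sqrt{2w\ell}+2b\ell/3$.
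- **Berry–Esseen** (see Shevtsova, 2011). The CDF of a standardized sum of $k$ independent copies of a centered variable $W$ is uniformly within $\mathbb E|W|^3/(\sqrt k(\mathbb EW^2)^{3/2})$ of $\Phi$. If $|W|\le b$, this is at most $b/\sqrt{k\,\mathbb EW^2}$.
- **Bretagnolle–Huber** (Tsybakov, 2009, Chapter 2). The two error probabilities of any test between $P$ and $P'$ average to at least $\frac14e^{-\mathrm{KL}(P\|P')}$.

### A.2 Concentration of the Reference Norm

**Lemma 1 (Norm of a shifted sum).** *Let $X_1,\dots,X_k$ be i.i.d. centered vectors with $\|X_j\|\le L$, whose covariance has largest eigenvalue $\lambda$ and trace $\sigma^2$. For a fixed vector $a$, put $A_j=\|a+X_1+\dots+X_j\|$ and $\mu=\sqrt{\|a\|^2+k\sigma^2}$. Then*
$$\mathbb E(A_k-\mu)^2\le(2\sqrt{k\lambda}+L)^2,$$
*and for every $\ell\ge1$,*
$$\Pr\{|A_k-\mu|>6(\sqrt{k\lambda\ell}+L\ell)\}\le2e^{-\ell}.$$

*Proof.* We may assume $L,\mu>0$. The process $V_j=A_j^2-\|a\|^2-j\sigma^2$ is a martingale with $V_0=0$ and $V_k=A_k^2-\mu^2$. Its $j$th increment is
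$$2(a+X_1+\dots+X_{j-1})^\top X_j+\|X_j\|^2-\sigma^2.$$
This has absolute value at most $2A_{j-1}L+L^2$. Since $\operatorname{Var}\|X_j\|^2\le L^2\sigma^2$, its conditional standard deviation is at most $2A_{j-1}\sqrt\lambda+L\sigma$.

Using $\mathbb EA_{j-1}^2\le\mu^2$ and $k\sigma^2\le\mu^2$, we obtain
$$\mathbb EV_k^2\le k(2\mu\sqrt\lambda+L\sigma)^2\le\mu^2(2\sqrt{k\lambda}+L)^2.$$
The first claim follows from $|A_k-\mu|\le|V_k|/\mu$.

For the second claim, put $h=3(\sqrt{k\lambda\ell}+L\ell)$ and $K=\mu+2h$, so that $L\le K/6$. Let $J$ be the first index with $A_J>K$, or infinity if there is none. The martingale stopped at $J$ has increments bounded by $13KL/6$. Its predictable quadratic variation is at most $K^2(2\sqrt{k\lambda}+L)^2$. By Freedman's inequality, with probability at least $1-2e^{-\ell}$,
$$|V_{k\wedge J}|\le K\big(2\sqrt{2k\lambda\ell}+L\sqrt{2\ell}+\tfrac{13}9L\ell\big)\le Kh.$$

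Work on this event. If $J\le k$, then $V_J>K^2-\mu^2\ge2Kh$, a contradiction. Hence $A_k\le\mu+2h$ and $|V_k|\le Kh$. If $A_k<\mu-2h$, then $K<2\mu$ and $-V_k=(\mu-A_k)(\mu+A_k)>2h\mu>Kh$, again a contradiction. □

### A.3 Ranking Bounds with a Finite Reference

Condition on the queries, fix a view, and suppress its subscript. Write
$$\bar y=\frac1k\sum_jy(H_j),\qquad Z=\bar y-d,\qquad \Theta=\Big|\|\bar y\|-\sqrt{\kappa^2+\sigma^2/k}\Big|.$$
For $c\in\{0,1\}$, let $b_c=b(G_c)$, $\widehat\rho_c=\max(\|q_c\|,\tau)$, and $s_c=b_c^\top q_c/\widehat\rho_c$. Then $|s_c|\le R$. Substituting $b_c^\top q_c=s_c\widehat\rho_c$ gives the identity
$$s_c-\frac{b_c^\top d}{\rho_k}=\frac{b_c^\top(q_c-d)+s_c(\rho_k-\widehat\rho_c)}{\rho_k}.\tag{10}$$
Since $q_c-\bar y=(y(G_{1-c})-\bar y)/(k+1)$ and $\max(\cdot,\tau)$ is 1-Lipschitz,
$$\|q_c-\bar y\|\le2B/k,\qquad|\widehat\rho_c-\rho_k|\le\Theta+2B/k.\tag{11}$$

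*Proof of Theorem 1.* Subtract (10) for the two queries and use (11):
$$\rho_k\,|s_1-s_0-M/\rho_k|\le|D^\top Z|+2R\Theta+8RB/k.\tag{12}$$
The variables $D^\top(y(H_j)-d)$ are centered, bounded by $4RB$, and have variance at most $4R^2\lambda$. Thus, with probability at least $1-2e^{-\ell}$,
$$|D^\top Z|\le2R\Big(\sqrt{2\lambda\ell/k}+\frac{4B\ell}{3k}\Big).$$
Apply Lemma 1 with $a=kd$, $X_j=y(H_j)-d$, and $L=2B$, noting that $\ell>\log4>1$. With probability at least $1-2e^{-\ell}$,
$$\Theta\le6\sqrt{\lambda\ell/k}+12B\ell/k.$$
Because $\sqrt2+6\le8$ and $4/3+12+4\le18$, the right side of (12) is at most $2Rh$, except with probability $4e^{-\ell}=\xi$. A union bound over the views proves the conditional claim. Integrating over the queries gives (4). □

*Proof of Corollary 1.* From $\rho\le\rho_k\le\sqrt{\rho^2+\sigma^2/k}$ we get
$$0\le\rho^{-1}-\rho_k^{-1}\le\sigma^2/(2k\rho^3).$$
By the preceding proof, the second entry of the minimum therefore bounds $M/\rho-(s_1-s_0)$ with conditional probability at least $1-\xi$.

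The first entry has the same property, by the following argument of Anonymous (2027, Equations 23–26). Chebyshev's inequality or bounded differences gives $\|Z\|\le u$ with probability at least $1-\xi$. On that event, $\|q_c-d\|\le e$ and hence $\|g_\tau(q_c)-g_\tau(d)\|\le w$.

Both entries are fixed once the queries are fixed. We may therefore choose the smaller one in each view before taking the union bound. □

*Proof of Theorem 2.* Let $\|\cdot\|_{L^2}$ denote the norm conditional on the queries. Lemma 1 and (11) give
$$\|\widehat\rho_c-\rho_k\|_{L^2}\le2\sqrt{\lambda/k}+4B/k\le4\delta\rho_k,\qquad\|b_c^\top(q_c-d)\|_{L^2}\le R(\sqrt{\lambda/k}+2B/k).$$
By (10) and $|s_c|\le R$, it follows that $\|s_c\|_{L^2}\le|b_c^\top d|/\rho_k+6R\delta$. The Cauchy–Schwarz inequality then yields
$$\mathbb E\,\frac{|s_c(\rho_k-\widehat\rho_c)|}{\rho_k}\le4\delta\Big(\frac{|b_c^\top d|}{\rho_k}+6R\delta\Big).$$

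Insert $q_c-d=(kZ+y(G_{1-c})-d)/(k+1)$ into (10) and sum over the views. This gives
$$T_k=\widetilde T_k+\frac1{k+1}\sum_{j=1}^kW_j+\mathcal R,\qquad\mathbb E|\mathcal R|\le\Gamma,$$
where the $W_j$ are conditionally independent copies of $W$. Suppose $\nu>0$. For any $t>0$, Markov's inequality and Berry–Esseen give
$$\big|\Pr(T_k\le0\mid G_1,G_0)-\Phi(-\widetilde T_k/\nu)\big|\le\beta+\frac{t}{\sqrt{2\pi}\,\nu}+\frac\Gamma t,$$
where $\pi$ in this display is the numerical constant. Take $t=\sqrt{\Gamma\nu}$, or let $t\downarrow0$ if $\Gamma=0$. The left side is always at most one, so integration proves (7). □

### A.4 One View under Finite Second Moments

The next lemma needs no boundedness assumption.

**Lemma 2 (Reduction to a scalar sum).** *For one view, put $S=\sum_jy(H_j)$, $A=\max\{\|S\|,(k+1)\tau\}$, and $\Xi=2\sum_c\|b(G_c)\|\,\|y(G_{1-c})\|$. Then*
$$|AT_k-D^\top S|\le\Xi.$$

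*Proof.* Let $y'=y(G_{1-c})$ and $A_c=\max\{\|S+y'\|,(k+1)\tau\}$. Since $A_cs_c=b_c^\top(S+y')$,
$$As_c-b_c^\top S=b_c^\top y'+s_c(A-A_c).$$
Each term on the right has absolute value at most $\|b_c\|\|y'\|$. Subtract the identities for $c=1$ and $c=0$. □

If $M>t>0$ and $T_k\le0$, the lemma forces $|D^\top Z|+\Xi/k>t$. Markov's inequality therefore gives, under finite second moments alone,
$$\mathcal E_k\le\Pr(M\le t)+\frac{2\,\mathbb E[D^\top\Sigma D]}{kt^2}+\frac{16}{k^2t^2}\sum_c\mathbb E\|b(G_c)\|^2\,\mathbb E\|y(G_{1-c})\|^2.$$
The product of total second moments enters here at order $k^{-2}$. In Proposition 2 of Anonymous (2027), it enters at order $k^{-1}$.

### A.5 Minimax Ranking Error

**Histogram instances.** Take $N$ distinct graphs, identified with $1,\dots,N$. Let $P_0$ be uniform and let $P_1$ have probability vector $f$. Set $x(j)=R_0(\mathbf e_j-N^{-1}\mathbf 1)$, where $\mathbf e_j$ is a coordinate vector. The mixture has masses $Q_j=(1-\pi)/N+\pi f_j$. Direct calculation gives $\mathbb E_{P_0}x=0$ and
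$$\|x\|^2=R_0^2(1-1/N),\qquad\|\Sigma\|_{\rm op}\le R_0^2\max_jQ_j,\qquad M=\pi R_0^2(f_{G_1}-f_{G_0}).\tag{13}$$
Permuting $f$ leaves $P_0$ and $x$ unchanged and preserves membership in our classes. Let $C_j$ count the references equal to $j$.

**Lemma 3 (Optimal rule for histograms).** *Over the permutations of $f$, the minimax error equals*
$$\Pr(C_{G_1}<C_{G_0})+\tfrac12\Pr(C_{G_1}=C_{G_0}).\tag{14}$$
*If $\pi N\max_jf_j\to0$ and $k/N\to\infty$, this is*
$$\mathbb E\,\Phi\big(-\pi\sqrt{kN/2}\,(f_{G_1}-f_{G_0})\big)+o(1).\tag{15}$$

*Proof.* Give the permutations a uniform prior, and suppose the observed queries are $i,j$. If $i=j$, every rule errs with probability $1/2$.

Otherwise, also reveal the unordered pair consisting of the true vector and the vector with entries $i,j$ exchanged. Name these $f,f'$ so that $f_i\ge f_j$, and let $\mathcal L,\mathcal L'$ be their likelihoods for the references. The posterior weight that $i$ is the anomaly is proportional to $f_i\mathcal L+f_j\mathcal L'$. The weight for $j$ is $f_j\mathcal L+f_i\mathcal L'$. Their difference is $(f_i-f_j)(\mathcal L-\mathcal L')$, and
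$$\mathcal L/\mathcal L'=(Q_i/Q_j)^{C_i-C_j},\qquad Q_i\ge Q_j>0.$$
Naming the query with the larger count, with a fair coin for ties, is therefore a Bayes rule. It ignores the revealed information and has error (14) under every permutation. Hence it is minimax.

For $i\ne j$, the difference $C_i-C_j$ is a sum of $k$ i.i.d. variables in $\{-1,0,1\}$. Its mean is $k\pi(f_i-f_j)$, and its variance is $k(Q_i+Q_j-(Q_i-Q_j)^2)$. The hypotheses give $NQ_j\to1$ uniformly in $j$. The variance is thus $(2+o(1))k/N\to\infty$, and Berry–Esseen proves (15). □

*Proof of Theorem 3(a).* For the upper bound, use (5) with $B=R$ and $\ell=z^2/150$. We may assume $4e^{-\ell}<1$, since the claim is otherwise trivial. As $m\le\lambda/4$,
$$2Rh\le\frac{16m}{\sqrt{300}}+\frac{36m^2}{300\lambda}<m.$$
Hence $\Pr(M\le2Rh)\le\eta$.

For the lower bound, take $R_0=R$, $N=\lceil2R^2/\lambda\rceil$, and $f$ uniform on $n=\lfloor\pi R^2/m\rfloor\ge1$ points. The assumptions imply $\pi\le1/4$ and $\lambda\le R^2$. Consequently,
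$$N\le3R^2/\lambda,\qquad m\le\pi R^2/n\le2m,\qquad n/N\le\eta/2.$$
By (13), $\|\Sigma\|_{\rm op}\le\lambda/2+2m\le\lambda$ and $\Pr(M<m)=n/N\le\eta$. The instance thus lies in $\mathcal M$.

With probability at least $1/2$, the queries are $G_1=i$ and $G_0=j$ with $f_i=1/n$ and $f_j=0$. Given such a pair, (14) is the average error of a test between $Q^{\otimes k}$ and the same law with $i,j$ exchanged. Their divergence is
$$k(Q_i-Q_j)\log\frac{Q_i}{Q_j}\le\frac{k(\pi/n)^2N}{1-\pi}\le\frac{16km^2}{\lambda R^2}=32z^2.$$
The Bretagnolle–Huber inequality completes the proof. □

*Proof of Theorem 3(b).* The hypotheses imply $\pi\to0$, $R^2/\lambda\to\infty$, and $k\lambda/R^2=2z^2\lambda^2/m^2\to\infty$. Fix $\epsilon\in(0,\eta)$.

**Upper bound.** All $o(1)$ terms in this part are uniform over $\mathcal M$. Put $\omega=R\sqrt{2k\lambda}$ and $\vartheta=R^2/\omega\to0$. Since $\mathbb E_{P_0}xx^\top\preceq\Sigma/(1-\pi)$,
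$$\mathbb E\big(x(G_1)^\top x(G_0)\big)^2\le\frac{\lambda R^2}{1-\pi}=o(R^4).$$
Hence $\|D\|^2\le2(1+\epsilon)R^2$ with probability $1-o(1)$.

Fix such a pair. The variable $\Lambda=kD^\top Z/\omega$ is a sum of centered i.i.d. terms bounded by $4\vartheta$, and its variance is at most $1+\epsilon$. For any fixed $u_0>0$, uniformly over $u\ge u_0$,
$$\Pr(\Lambda\le-u)\le\Phi(-u/\sqrt{1+\epsilon})+o(1).$$
Indeed, if the variance is at most $\vartheta$, Chebyshev's inequality bounds the probability by $\vartheta/u_0^2$. Otherwise the Berry–Esseen error is at most $4\sqrt\vartheta$.

By Lemma 2, $T_k\le0$ implies $\Lambda\le-zM/m+4\vartheta$. For $M/m\ge\epsilon$, this threshold is eventually at most $-(1-\epsilon)z_0M/m$. Therefore $\mathcal E_k\le\mathbb E\varphi(M/m)+o(1)$, where
$$\varphi(t)=\begin{cases}1,&t<\epsilon,\\ \Phi\big(-(1-\epsilon)z_0t/\sqrt{1+\epsilon}\big),&t\ge\epsilon.\end{cases}$$
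The function $\varphi$ is nonincreasing with values in $[0,1]$. Integrating the margin condition over its level sets gives $\mathbb E\varphi(M/m)\le\mathbb E\varphi(U)+\eta$. Letting $\epsilon\downarrow0$ proves the upper bound.

**Lower bound.** Truncate $U$ and round it up on a geometric grid. This gives a variable $U'$ with finitely many positive values $t_l$, of probabilities $\alpha_l$, such that
$$\Pr\{U\le U'\le(1+\epsilon)U\}\ge1-\epsilon.$$
Take $R_0=R$ and $N=\lceil(1+\epsilon)R^2/\lambda\rceil$. For each $l$, give $n_l=\lfloor\alpha_l\pi R^2/(mt_l)\rfloor$ points the mass $f_j=\psi t_lm/(\pi R^2)$, where $\psi$ normalizes $f$. The remaining points get mass zero.

Since $\pi R^2/m\to\infty$, we have $\psi\ge1$ and $\psi\to1$, and the total mass of level $l$ tends to $\alpha_l$. Since $\pi\lambda/m\to0$, we have $\sum_ln_l=o(N)$. By (13), the law of $M/m$ is therefore within $o(1)$ of that of $\psi U'$ in total variation. Thus, uniformly in $t$,
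$$\Pr(M\le mt)\le\Pr(U\le t)+\epsilon+o(1).$$
Also $\|\Sigma\|_{\rm op}\le\lambda/(1+\epsilon)+O(m)$, so the instance eventually lies in $\mathcal M$.

Finally, $\pi N\max_jf_j=O(m/\lambda)\to0$ and $k/N\to\infty$. Equation (15) gives
$$\liminf\mathcal E_k^*(\mathcal M)\ge\mathbb E\Phi(-z_0\sqrt{1+\epsilon}\,U')\ge\mathbb E\Phi\big(-z_0(1+\epsilon)^{3/2}U\big)-\epsilon.$$
Let $\epsilon\downarrow0$. The classes increase with $\eta$, so a diagonal argument gives the statement for slowly vanishing $\eta$. □

*Proof of Theorem 3(c).* Consider any sequence of instances in $\mathcal I$, and put $\omega=\sqrt{2kp}$. Since $k/p\to\infty$, we have $p/\omega\to0$. The identity $\mathbb E(x(G_1)^\top x(G_0))^2=p$ shows that $\|D\|^2/(2p)\to1$ in probability. Moreover, $(1-\pi)I\preceq\Sigma\preceq(1+\eta)I$.

Given the queries, $kD^\top Z/\omega$ thus has variance tending to one in probability, and its summands are bounded by $4p/\omega$. Lemma 2 and Berry–Esseen give
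$$\mathcal E_k=\mathbb E\Phi(-kM/\omega)+o(1)\to\mathbb E\Phi(-z_0(Y_1-Y_0)).$$

For the lower bound, take $N=p+1$ and $R_0=\sqrt N$, and identify $\mathbf 1^\perp$ with $\mathbb R^p$. Then $\|x\|^2=p$ and $\operatorname{Cov}_{P_0}x=I$. Let $f_j$ be the integral of the quantile function of $Y_0$ over $((j-1)/N,j/N]$.

The values $Nf_j$ are uniformly bounded, and $Nf_{G_0}$ converges in law to $Y_0$. Its size-biased version $Nf_{G_1}$ therefore converges in law to $Y_1$. By (13), $M/\pi$ converges in law to $Y_1-Y_0$, and $\|\Sigma\|_{\rm op}\le1+O(\pi)$. The instance lies in $\mathcal I$ when $\eta\to0$ slowly enough, and (15) gives the same limit as above. □

**Range of the margin scale.** Let $\Delta=\mathbb E_{P_1}x$, so that $d=\pi\Delta$ and $M\le2\pi R^2$. The covariance decomposition of a mixture gives
$$\Sigma\succeq\pi(1-\pi)\,\mathbb EDD^\top\succeq\pi(1-\pi)\Delta\Delta^\top.$$
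It follows that $\|d\|^2\le\pi\lambda/(1-\pi)$ and $\mathbb EM^2\le\lambda^2/(1-\pi)^2$. For $U\equiv1$ and $\pi,\eta\le1/2$, the class $\mathcal M$ is therefore empty unless $m\le\min(2\pi R^2,3\lambda)$.

### A.6 The Model with Two Views

*Proof of Proposition 1.* Here $d_s=\pi\Delta$ and $\Sigma_s=I+\pi(1-\pi)\Delta\Delta^\top$, and we may take $R_s=B_s=\sqrt p+r$. Thus $\rho_{s,k}\to\pi r/\chi$ and $\rho_{a,k}\to\rho_a$. By the central limit theorem, $\widetilde T_k$ converges in law to $\theta_s\chi X+\theta_aT_a$, where $X\sim\mathcal N(r,2)$ is independent of $T_a$.

If $\gamma=\infty$, then $\widetilde\varepsilon_k\to0$ for all fixed $\xi_v$. The limiting law is continuous, so Theorem 1 proves (9).

Suppose $\gamma<\infty$. We have $\|D_s\|^2/(2p)\to1$ in probability and $D_s^\top\Delta=O_P(1)$, and the auxiliary contribution to $W$ is bounded. Hence, in probability,
$$\nu^2\to\frac{2\theta_s^2\chi^2}{\gamma\pi^2r^2}=2\theta_s^2(1-\chi^2)>0.$$
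A Rademacher sum with coefficient vector $D_s$ has fourth moment at most $3\|D_s\|^4$, so $\beta=O_P(k^{-1/2})$. Each $\delta_v$ is $O(p^{-1/2})$. Second moments give $b_s(G_c)^\top d_s=O_P(1)$ and $b_s(G_c)^\top y_s(G_{1-c})=O_P(\sqrt p)$. Therefore $\Gamma=O_P(p^{-1/2})$, and the right side of (7) vanishes.

The limiting error is thus the probability that $\theta_s\chi X+\theta_aT_a$, plus an independent centered Gaussian of variance $2\theta_s^2(1-\chi^2)$, is negative. The two Gaussian variances add to $2\theta_s^2$, which proves (9).

Finally, in (2) we have $R_s\ge\sqrt p$ and $e_s\ge\frac12\sqrt{p/k}$ for every $\xi_s$. Consequently,
$$R_sw_s\ge\min\Big\{2\sqrt p,\ \frac{p}{2\pi r\sqrt k}\Big\}.$$
This diverges when $k=o(p^2)$, whereas $T_\infty=O_P(1)$. □
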